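\documentclass{article}
\usepackage{amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcounter{punct}[section]
\renewcommand{\thepunct}{\thesection.\arabic{punct}}
\newcommand{\punct}[1]{\par\medskip\refstepcounter{punct}{\bf\thepunct. #1}}

\newcommand{\U}{\mathrm U}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\AHerm}{\mathrm{AHerm}}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}
\renewcommand{\Im}{\mathop{\mathrm{Im}}\nolimits}

\begin{document}

\begin{center}
\Large\bf
A short proof of Neretin's formula\\
for the distribution\\
of Livshits characteristic functions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small
Neretin found the distribution of the Livshits characteristic function of a
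Haar-distributed matrix from $\U(n+m)$. We derive his formula by
differentiating one matrix identity and applying the Weyl integration formula.
No Cayley transforms are used. The proof also gives the normalizing constant,
which is $2^m m!$ times the constant printed in the arXiv version of his paper.}

\section{The statement}

\punct{The purpose of the note.}
The Weyl integration formula describes the Haar measure of a unitary group
modulo conjugation. If matrices from $\U(n+m)$ are conjugated only by the
subgroup $\U(m)$, then the role of the spectrum passes to a rational
matrix-valued function, the Livshits characteristic function.
Yu.~A.~Neretin \cite{Ner} obtained the counterpart of the Weyl formula in this
setting.

His proof, the only one that we know of, follows the Haar measure through four
transformations: a Cayley transform of the matrix, the passage to a
characteristic function, a second Cayley transform, and a linear fractional
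change of the argument. Here we replace this chain by one change of variables
on the group. Its Jacobian is read off from a triangular linear map.

\punct{Characteristic functions.}
Fix $n,m\geqslant1$ and put $N=n+m$. Write $\sigma_k$ for the Haar measure of
total mass $1$ on $\U(k)$. Split $g\in\U(N)$ into blocks according to
$\C^N=\C^n\oplus\C^m$, and define its {\it characteristic function} $\chi$ by
$$
g=\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix},
\qquad
\chi(\lambda)=\alpha+\lambda\beta(1-\lambda\delta)^{-1}\gamma .
$$
Let $\cR_n(m)$ be the set of rational functions obtained in this way. We embed
$\U(m)$ in $\U(N)$ by $V\mapsto\diag(1,V)$. Matrices conjugate under $\U(m)$
have the same characteristic function.

\punct{The formula for the measure.}
The following coordinates on $\cR_n(m)$ were introduced in \cite{Ner}. We write
$c^1,\dots,c^n$ for the entries of a column $c\in\C^n$, and
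$\langle a,b\rangle=b^*a$.

\begin{lemma}\label{l:data}
For almost all $g\in\U(N)$ the following statements hold.

{\rm a)} There are exactly $m$ points $t_k\in\C$ at which $\chi$ is regular and
has the eigenvalue $-1$. They lie on the unit circle and can be numbered so that
\begin{equation}\label{eq:order}
2\pi>\arg t_1>\dots>\arg t_m>0 .
\end{equation}

{\rm b)} The kernel of $1+\chi(t_k)$ is a line. It contains a unique vector
$c_k$ with
\begin{equation}\label{eq:norm}
\langle\chi'(t_k)c_k,c_k\rangle=-t_k^{-1},\qquad c_k^1>0 .
\end{equation}

{\rm c)} The matrix $U:=\chi(-1)$ is unitary. Together with
$T:=\diag(t_1,\dots,t_m)$ and the matrix $C$ with columns $c_1,\dots,c_m$, it
determines $g$ up to conjugation by $\U(m)$, and hence determines $\chi$.
\end{lemma}

\begin{theorem}\label{th:main}
In the coordinates $(U,C,T)$, the pushforward of $\sigma_{n+m}$ to $\cR_n(m)$ is
\begin{multline}\label{eq:main}
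\theta_{n,m}\,
\bigl|\det\bigl(1+T+C^*(1+U)C\bigr)\bigr|^{-2n-2m}\,
\bigl|\det(1+U)\bigr|^{2m}\times\\
\times\prod_{k=1}^m|1+t_k|^{2n+2m}
\prod_{1\leqslant k<l\leqslant m}|t_k-t_l|^2\times\\
\times d\sigma_n(U)\cdot\prod_{k=1}^m c_k^1\,dc_k^1\cdot
\prod_{k=1}^m\prod_{j=2}^n d\Re c_k^j\,d\Im c_k^j\cdot
\prod_{k=1}^m\frac{dt_k}{it_k}.
\end{multline}
Here $U$ ranges over $\U(n)$, the $c_k$ over vectors with $c_k^1>0$, the $t_k$
over points of the unit circle satisfying \eqref{eq:order}, and
\begin{equation}\label{eq:theta}
\theta_{n,m}=\pi^{-mn}\,
\frac{\prod_{j=1}^{n+m-1}j!}{\prod_{j=1}^{n-1}j!\cdot\prod_{j=1}^{m-1}j!}.
\end{equation}
\end{theorem}

{\sc Remark.} These are Lemma 1.1 and Theorem 1.2 of \cite{Ner}, with two
corrections.\footnote{We refer to the arXiv text of \cite{Ner} throughout. We
have not compared it with the journal text.} First, the upper limit $m$ for the
indices of the $t_k$ is in several places misprinted there as $n$. Second, the
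constant printed there is \eqref{eq:theta} divided by $2^mm!$, which does not
give total mass $1$. At the end of the note we confirm \eqref{eq:theta} for
$n=m=1$ by direct integration. \hfill$\boxtimes$

\punct{The method and earlier work.}
Along with $U=\alpha-\beta(1+\delta)^{-1}\gamma$, we use the matrices
$$
Z=-(1+\alpha)^{-1}\beta,\qquad W=\delta-\gamma(1+\alpha)^{-1}\beta .
$$
In a suitable orthonormal eigenbasis of $W$, the matrices $Z$ and $W$ are exactly
$C$ and $T^{-1}$. So it suffices to write the Haar measure in the variables
$(U,Z,W)$. This avoids Hua's formula for the Cayley transform, the lemma on the
composition of the four transformations, the quotient construction on flag
spaces, and the Laurent expansions of \cite{Ner}. Each factor of
\eqref{eq:main} appears at once with its final exponent.

Several ingredients have a history. The map $g\mapsto W$ was studied by Neretin
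in \cite{Ner-Hua}, where it is shown to send $\sigma_N$ to $\sigma_m$; the matrix
diagonalized in \cite{Ner} is, up to a factor $i$, the Cayley transform of $W$.
The relation between the spectral data of a unitary perturbation of $\delta$,
such as $W$, and the boundary values of $\chi$ and $\chi'$ belongs to the theory
of Clark \cite{Cla}; see \cite{LT}, \cite{LMT} for the matrix case. We verify the
little that we need directly. Constructing a unitary matrix from an equality of
Gram matrices is the usual `lurking isometry' argument, see \cite{AM}, and
computing Jacobians by means of $g^{-1}dg$ is classical, see \cite{Hua}. What we
add is the use of the equation \eqref{eq:KL} and its derivative \eqref{eq:key}.

We also mention that a different invariant of the same conjugacy classes, the
spectral measure of $g$ itself with respect to $\C^n$, has a known
distribution, see Killip and Nenciu \cite{KN} for $n=1$ and Gamboa and Rouault
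\cite{GR} for matrix measures.

\section{Proof}

Notation:

\smallskip

$\Omega_k$ is the set of $h\in\U(k)$ with $1+h$ invertible; it is open and has
full measure;

\smallskip

$\Mat_{n,m}$ denotes the complex $n\times m$ matrices, with the Lebesgue measure
$d\dot Z=\prod d\Re z_{pq}\,d\Im z_{pq}$;

\smallskip

$\AHerm_k$ denotes the $k\times k$ matrices $X=-X^*$, with the Lebesgue measure
$\prod_p d\Im x_{pp}\prod_{p<q}d\Re x_{pq}\,d\Im x_{pq}$.

\punct{Two standard facts.}
Identify a tangent vector $dh$ at $h\in\U(k)$ with $h^{-1}dh\in\AHerm_k$. The
Lebesgue measure then defines a left-invariant measure $\omega_k\sigma_k$ on
$\U(k)$, of total mass
\begin{equation}\label{eq:vol}
\omega_k=\prod_{j=1}^k\frac{2\pi^j}{(j-1)!}.
\end{equation}
Indeed, the Lebesgue measure on $\AHerm_k$ is the product of that on
$\AHerm_{k-1}$ and the Euclidean measure in the first column, which is a tangent
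vector to the unit sphere $S^{2k-1}=\U(k)/\U(k-1)$. So $\omega_k/\omega_{k-1}$
is the area of this sphere. By \eqref{eq:vol}, the constant \eqref{eq:theta} is
$$
\theta_{n,m}=\omega_n\omega_m/\omega_N .
$$

The {\it Weyl integration formula} (see \cite{Far}, Theorem 11.2.1) says that for
a nonnegative measurable conjugation-invariant function $F$ on $\U(m)$,
\begin{equation}\label{eq:weyl}
\int_{\U(m)}F\,d\sigma_m=
\frac1{(2\pi)^m}\int F(T^{-1})\prod_{k<l}|t_k-t_l|^2
\prod_{k=1}^m\frac{dt_k}{it_k},
\end{equation}
where $T$ ranges over diagonal unitary matrices satisfying \eqref{eq:order}. We
may write $T^{-1}$ in place of $T$ because $\sigma_m$ is invariant under
inversion.

\punct{Coordinates on the group.}
Let $g\in\Omega_N$. If $\alpha p=-p$, then $\gamma p=0$, since $g$ preserves
lengths; so $(p,0)\in\ker(1+g)$ and $p=0$. Thus $1+\alpha$ is invertible, and
so is $1+\delta$ for the same reason. Therefore the equation
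\begin{equation}\label{eq:KL}
gK=L,\qquad\text{where}\quad
K=\begin{pmatrix}1&Z\\ Y&1\end{pmatrix},\quad
L=\begin{pmatrix}U&-Z\\ -Y&W\end{pmatrix},
\end{equation}
for the unknown blocks $Y$, $Z$, $U$, $W$ has the unique solution
\begin{equation}\label{eq:solution}
\begin{aligned}
Y&=-(1+\delta)^{-1}\gamma,&\qquad U&=\alpha+\beta Y=\chi(-1),\\
Z&=-(1+\alpha)^{-1}\beta,&\qquad W&=\delta+\gamma Z .
\end{aligned}
\end{equation}
Conjugations of $g$ by $\U(m)$ act on this solution by
\begin{equation}\label{eq:action}
(U,Z,W)\mapsto(U,\,ZV,\,V^{-1}WV),\qquad V\in\U(m).
\end{equation}

\begin{lemma}\label{l:chart}
The map $g\mapsto(U,Z,W)$ is a diffeomorphism of $\Omega_N$ onto
$\Omega_n\times\Mat_{n,m}\times\Omega_m$.
\end{lemma}

{\sc Proof.} Written in blocks, the equality $K^*K=L^*L$ is equivalent to
\begin{equation}\label{eq:gram}
U^*U=1,\qquad W^*W=1,\qquad (1+W^*)Y=-Z^*(1+U).
\end{equation}
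For $g\in\Omega_N$ this equality follows from \eqref{eq:KL}, so $U$ and $W$ are
unitary. The matrices $1+U$ and $1+W$ are invertible, being the two Schur
complements in the invertible matrix $1+g$.

Conversely, take $(U,Z,W)\in\Omega_n\times\Mat_{n,m}\times\Omega_m$. Then
\eqref{eq:gram} determines $Y$, and hence $K$ and $L$ with $K^*K=L^*L$. A vector
annihilated by $K$ is annihilated by $L$, and so by the invertible matrix
$K+L=\diag(1+U,1+W)$. Hence $K$ is invertible, and $g=LK^{-1}$ is the only
matrix satisfying \eqref{eq:KL}. It is unitary, and $1+g=(K+L)K^{-1}$ is
invertible. The formulas in both directions are smooth. \hfill$\square$

\punct{The Jacobian.}

\begin{lemma}\label{l:jac}
We have
$d\sigma_N(g)=\theta_{n,m}\,\rho(U,Z,W)\,d\sigma_n(U)\,d\dot Z\,d\sigma_m(W)$,
where
\begin{equation}\label{eq:rho}
\rho(U,Z,W)=
\frac{|\det(1+U)|^{2m}\,|\det(1+W^*)|^{2N}}
{\bigl|\det\bigl(1+W^*+Z^*(1+U)Z\bigr)\bigr|^{2N}} .
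\end{equation}
\end{lemma}

{\sc Proof.} Differentiating \eqref{eq:KL} gives $dg\,K=dL-g\,dK$. Multiply this
on the left by $L^*=K^*g^{-1}$. The right side becomes $L^*dL-K^*dK$, that is,
$$
\begin{pmatrix}
U^*dU+Y^*dY&-U^*dZ-Y^*dW\\ \ast&W^*dW+Z^*dZ
\end{pmatrix}
-
\begin{pmatrix}
Y^*dY&dZ\\ \ast&Z^*dZ
\end{pmatrix}.
$$
Thus
\begin{equation}\label{eq:key}
K^*\,(g^{-1}dg)\,K=
\begin{pmatrix}
U^{-1}dU&-(1+U^*)\,dZ-Y^*dW\\ \ast&W^{-1}dW
\end{pmatrix}.
\end{equation}
The block $\ast$ is not needed, as the matrix is anti-Hermitian. The three other
blocks identify $\AHerm_N$ with $\AHerm_n\times\Mat_{n,m}\times\AHerm_m$,
preserving Lebesgue measure.

Now compare volumes. On the left of \eqref{eq:key}, the operator $X\mapsto K^*XK$
on $\AHerm_N$ has determinant $|\det K|^{2N}$, because its complexification is
the same operator on $\Mat_{N,N}$. The right side is a block triangular linear
function of $(U^{-1}dU,\,dZ,\,W^{-1}dW)$. Its diagonal blocks are two identity
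operators and $dZ\mapsto-(1+U^*)\,dZ$, so its real determinant is
$|\det(1+U)|^{2m}$. Hence
$$
|\det K|^{2N}\,\omega_N\,d\sigma_N(g)=
|\det(1+U)|^{2m}\,\omega_n\omega_m\,d\sigma_n(U)\,d\dot Z\,d\sigma_m(W).
$$
It remains to note that, by \eqref{eq:gram},
$$
\det K=\det(1-YZ)=\frac{\det\bigl(1+W^*+Z^*(1+U)Z\bigr)}{\det(1+W^*)}.
\eqno\square
$$

\punct{Proof of Lemma \ref{l:data}.}\label{ss:data}
Call $g\in\Omega_N$ {\it generic} if the eigenvalues of $W$ are simple and
different from $1$, and $Zv$ has a nonzero first entry for every eigenvector $v$
of $W$. The first condition holds for almost all $W$, and for each such $W$ the
second holds for almost all $Z$. By Lemma \ref{l:jac}, almost all $g$ are generic.

By \eqref{eq:action}, we can conjugate a generic $g$ so that
\begin{equation}\label{eq:normal}
W=T^{-1},\qquad Z=C,
\end{equation}
where $T$ is diagonal with entries $t_k$ ordered as in \eqref{eq:order}, and the
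columns $c_k$ of $C$ satisfy $c_k^1>0$. This does not change $\chi$. We show that
these $t_k$ and $c_k$ are the ones described in a) and b). Statement c) then
follows from Lemma \ref{l:chart}.

Suppose $\delta v=\mu v$ with $|\mu|=1$ and $v\ne0$. As $g$ preserves lengths,
$\beta v=0$. Then $Zv=0$ and $Wv=\mu v$ by \eqref{eq:solution}, which is
impossible for generic $g$. So $1-\lambda\delta$ is invertible for $|\lambda|=1$.

Computing the determinant of
$\left(\begin{smallmatrix}1+\alpha&-\lambda\beta\\
\gamma&1-\lambda\delta\end{smallmatrix}\right)$
by each of its two Schur complements, we get
$$
\det(1-\lambda\delta)\,\det\bigl(1+\chi(\lambda)\bigr)=
\det(1+\alpha)\,\det(1-\lambda W).
$$
Hence the zeros of $\det(1+\chi(\lambda))$ in $\C$ are exactly $t_1,\dots,t_m$.
This proves a). The zeros are simple, so each $\ker(1+\chi(t_k))$ is a line.

Let $t=t_k$, $c=c_k$, and let $v$ be the $k$-th standard basis vector of $\C^m$.
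Applying \eqref{eq:KL} to the vector $(0,v)$, we obtain
$$
g\begin{pmatrix}c\\ v\end{pmatrix}=\begin{pmatrix}-c\\ \bar t v\end{pmatrix},
\qquad\text{and so}\qquad
g^*\begin{pmatrix}-c\\ \bar t v\end{pmatrix}=\begin{pmatrix}c\\ v\end{pmatrix}.
$$
The two rows of the first equality and the lower row of the second give
$$
\alpha c+\beta v=-c,\qquad
\gamma c=t^{-1}(1-t\delta)v,\qquad
c^*\beta=-v^*(1-t\delta).
$$
Therefore $\chi(t)c=\alpha c+\beta v=-c$, and
$$
c^*\chi'(t)c=c^*\beta\,(1-t\delta)^{-2}\,\gamma c=-t^{-1}v^*v=-t^{-1}.
$$
Thus $c$ satisfies \eqref{eq:norm}. If a multiple $ac$ also does, then $|a|=1$
and $a>0$, so $a=1$. This proves b). \hfill$\square$

\punct{Proof of Theorem \ref{th:main}.}
Let $f$ be a nonnegative measurable function of the characteristic function
$\chi$, regarded as a function of $(U,Z,W)$. By Lemma \ref{l:jac},
$$
\int f\,d\sigma_N=\theta_{n,m}\int F(W)\,d\sigma_m(W),\qquad
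F(W):=\iint f\rho\;d\sigma_n(U)\,d\dot Z .
$$
The transformations \eqref{eq:action} preserve $f$, $\rho$ and $d\dot Z$. So $F$
is conjugation-invariant, and we may apply \eqref{eq:weyl}.

In the integral $F(T^{-1})$, write the $k$-th column of $Z$ as
$e^{i\varphi_k}c_k$ with $c_k^1>0$. Then
$$
d\dot Z=\prod_{k=1}^m\Bigl(d\varphi_k\cdot c_k^1\,dc_k^1
\prod_{j=2}^n d\Re c_k^j\,d\Im c_k^j\Bigr).
$$
By \eqref{eq:action} with diagonal $V$, the integrand does not depend on the
$\varphi_k$. Integration over them cancels the factor $(2\pi)^{-m}$ of
\eqref{eq:weyl}. By Subsect.~\ref{ss:data}, the remaining variables $(U,C,T)$ are
the coordinates of $\chi$. Their density with respect to the measure in the last
line of \eqref{eq:main} is
$$
\theta_{n,m}\,\rho(U,C,T^{-1})\prod_{k<l}|t_k-t_l|^2 .
$$
Substituting $Z=C$ and $W^*=T$ in \eqref{eq:rho}, we get \eqref{eq:main}.
\hfill$\square$

\medskip

{\sc Remark.} Here is an independent check of the constant for $n=m=1$. Put
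$(1+U)^{-1}=\frac12+ix$ and $(1+t)^{-1}=\frac12+iy$. Then
$d\sigma_1(U)=|1+U|^2\,dx/2\pi$, and \eqref{eq:main} becomes
$$
\theta_{1,1}\Bigl[\tfrac14(1+c^2)^2+(x+c^2y)^2\Bigr]^{-2}\,
\frac{dx}{2\pi}\cdot c\,dc\cdot\frac{dt}{it}.
$$
Integrating over $x$ and then over $t$, we find the total mass
$$
\theta_{1,1}\int_0^\infty\frac{4\pi c\,dc}{(1+c^2)^3}=\pi\,\theta_{1,1}.
$$
So $\theta_{1,1}=1/\pi$, in agreement with \eqref{eq:theta}. The value printed in
\cite{Ner} is $1/(2\pi)$. \hfill$\boxtimes$

\noindent
Key words: characteristic functions, Haar measure, Schur complement, Weyl
integration formula

\smallskip\noindent
MSC 47A48, 28C10, 60B20

\end{document}
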